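# Positive Stabilization by Linear Time-Invariant Output Feedback Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper determines which discrete-time positive linear systems can be stabilized, with the plant state kept nonnegative, by a strictly proper linear time-invariant controller of arbitrary order started at rest. Feedback from a positive observer achieves this when $A+BK$ and $A-LC$ are nonnegative and Schur and, in addition, $LC\ge0$. With unrestricted order, the last condition can be dropped for primitive $A$, but not in general. The exact criterion is that control and estimation be separately solvable inside a common sequence of support patterns. Deciding this is PSPACE-complete, even for one output and with nonnegative nilpotent $A+BK$ and $A-LC$ given. The required controller order can be exponential in the plant order.

## I. Introduction

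In this paper, we ask whether the obstruction to stabilization with positive observers can always be removed by a better linear architecture. Ohlin, Rantzer and Tegling [1] circumvent an earlier impossibility result by changing the cone that the closed loop must leave invariant. Their design without prior state information still needs a sign condition, $LC\ge0$, beyond positivity and stability of the feedback and error dynamics. We allow every invariant cone and every controller order, and find that an obstruction remains. It is described by a recursion on the zero pattern of the closed-loop response, and once this pattern is respected, control and estimation separate exactly. The recursion can simulate a space-bounded Turing machine. As a result, existence of a controller is PSPACE-complete, although the feasible closed-loop responses form a convex set.

Positive observers were introduced for compartmental models in [2]. The work [3] synthesizes them by linear programming and contains the impossibility result mentioned above. Positivity-preserving state feedback is treated in [4], [5]. The closest work is [1], whose conditions are exact for a pair of Luenberger observers bounding the state from above and below. All of these results fix the structure of the controller. For the related task of making a loop externally positive, see the problem statement [6] and the monotonic tracking designs of [7]. We know of no earlier necessary and sufficient condition for the problem considered here.

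Our arguments start from the system level parametrization [8]. They lead to a test of Hautus type, related to the spectral conditions for constrained stabilizability obtained in [9] under a domain condition that we do not assume. One step turns pointwise positivity into positivity of coefficients by a multiplier, an idea going back to Poincaré and Pólya [10]. Regarding complexity, static output-feedback stabilization was recently proved NP-hard [11], [12]. That difficulty disappears when the order is free, whereas ours concerns unrestricted order.

Section II states the problem, and Section III proves the separation theorem. Section IV compares it with the conditions of [1] and derives the spectral test. Section V settles the complexity, and Section VI concludes.

## II. Preliminaries

### A. Notation

The unit vectors are $e_j$, the spectral radius is $\rho(\cdot)$, and $\|\cdot\|$ is the Euclidean operator norm. A *pattern* is a set of index pairs, such as the support of a matrix. Patterns are multiplied as Boolean matrices, and $\mathbf 1_S$ is the zero-one matrix with support $S$.

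Sequences are written as formal series $M=\sum_{t\ge0}M_tz^t$ in the delay $z$. Inequalities hold for each entry of each coefficient. A series is *stable* if its coefficients decay exponentially, and then $\|M\|=\sum_t\|M_t\|$. If $M$ is stable and $\|M\|<1$, then $(I-M)^{-1}$ is stable.

A *class* of $A\ge0$ is a strongly connected component $J$ of its graph. The matrix $A_J$ equals $A$ on $J\times J$ and is zero elsewhere. The class is *unstable* if $\rho(A_J)\ge1$, and $\mathcal U$ is the union of the unstable classes. For $j$ in an unstable class $J$, let $p_j\le n$ be the period of $J$. Perron–Frobenius theory [13] gives a $p_j$-periodic sequence $\pi_t\ge0$ such that

$$\big(A_J/\rho(A_J)\big)^te_j-\pi_t\to0,\qquad e_j^\top\pi_0>0. \tag{1}$$

### B. Problem setup

We consider the plant and controller

$$\begin{aligned}x^+&=Ax+Bu,& y&=Cx,\\ \xi^+&=A_c\xi+B_cy,& u&=C_c\xi,\qquad \xi(0)=0.\end{aligned}\tag{2}$$

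Throughout, $A\in\mathbb R^{n\times n}$ is nonnegative. The other matrices have arbitrary signs, and the order $\nu=\dim\xi$ is any finite number.

**Definition 1** *(Positive stabilizer).* The controller is a *positive stabilizer* if the closed-loop matrix is Schur and $x(t)\ge0$ for all $t$ whenever $x(0)\ge0$.

Equivalently, the closed loop is Schur and leaves invariant some cone between $\mathbb R^n_+\times\{0\}$ and $\mathbb R^n_+\times\mathbb R^\nu$. The cone $0\le\xi\le x$ gives the following result.

**Proposition 1** ([1, Theorem 1 and Corollary 1]). *If $A+BK$ and $A-LC$ are nonnegative and Schur and $LC\ge0$, then the Luenberger observer with gain $L$ and feedback $u=K\xi$ is a positive stabilizer.*

**Remark 1.** Suppose that $\operatorname{im}B\cap\mathbb R^n_+=\{0\}$, as when the inputs only move material between compartments. Then nothing is gained by allowing a fixed $\xi(0)\ne0$ and asking for positivity only when $0\le x(0)\le\mathbf 1$. Indeed, positivity forces the trajectory from $x(0)=0$ to vanish, so by superposition $\xi(0)$ has no effect on $x$. For such plants, Definition 1 also covers the upper estimates of [1].

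Put $D=I-zA$. Write $M\equiv_BM'$ if all coefficients of $M-M'$ have their columns in $\operatorname{im}B$. Write $M\equiv_CM'$ if they have their rows in the row space of $C$. The first relation is preserved by right multiplication and the second by left multiplication. The matrices with both properties form the subspace $\mathcal V$ of all products $BQC$.

The *response* $\Phi$ of (2) is defined by $x(t)=\Phi_tx(0)$. The next lemma is a form of the parametrization in [8].

**Lemma 1.** *A series $\Phi$ is the response of a Schur closed loop (2) if and only if it is rational, stable and satisfies*

$$\Phi_0=I,\quad\Phi_1=A,\quad D\Phi\equiv_BI,\quad\Phi D\equiv_CI.\tag{3}$$

*Proof.* A controller with transfer function $\mathcal K=O(z)$ gives $\Phi=(D-zB\mathcal KC)^{-1}$, which shows necessity.

For sufficiency, discard redundant inputs and outputs, so that $B$ and $C^\top$ are injective. The series
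$$D-\Phi^{-1}=(D\Phi-I)\Phi^{-1}=\Phi^{-1}(\Phi D-I)$$
is $O(z^2)$ and has coefficients in $\mathcal V$. It therefore equals $zB\mathcal KC$ for a rational $\mathcal K=O(z)$. We have
$$zB\mathcal KC\Phi=D\Phi-I,\qquad z\Phi B\mathcal KC=\Phi D-I,$$
$$zB(\mathcal K+z\mathcal KC\Phi B\mathcal K)C=D\Phi D-D.$$
Hence all four maps from state and measurement disturbances to $x$ and $u$ are stable. If $\mathcal K$ is realized minimally, the Hautus test shows that the closed loop is a minimal realization of these maps. It is therefore Schur. ∎

## III. Positive stabilizers

Feedback can subtract from an entry of the response only if something is already present there. In doing so, it may make other entries positive. The following recursion records this process.

**Definition 2** *(Support patterns).* For a pattern $T$, let $\operatorname{cl}T$ be the union of $T$ and the supports of all $V\in\mathcal V$ that are nonnegative outside $T$. Set

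$$S_0=\operatorname{supp}I,\quad S_1=\operatorname{supp}A,\quad S_{t+1}=\operatorname{cl}(S_1S_t\cup S_tS_1)\quad(t\ge1).\tag{4}$$

A series $M$ is *admissible* if $\operatorname{supp}M_t\subseteq S_t$ for all $t$.

The operation $\operatorname{cl}$ is monotone and can be computed by $n^2$ linear programs.

**Lemma 2.**

*(a) Every nonnegative series satisfying (3) is admissible.*

*(b) $S_tS_k\subseteq S_{t+k}$, so products of admissible series are admissible.*

*(c) Let $A_0\ge0$ be Schur with the same support as $A$, let $F=z(A-A_0)$, and let $H\ge1$. There is a stable, rational, admissible $\Theta\ge I$ with $\Theta_0=I$, $\Theta_1=A_0$ and*

$$D\Theta\equiv_BI-F\Theta,\qquad\Theta D\equiv_CI-\Theta F.\tag{5}$$

*Moreover, each admissible polynomial $M\ge0$ of degree at most $H$ satisfies $M\Theta\le c\Theta$ and $\Theta M\le c\Theta$ for some constant $c$. In particular, $\operatorname{supp}\Theta_t=S_t$ for $t\le H$.*

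*Proof.* (a) For $t\ge1$, the coefficient of $z^{t+1}$ in $D\Phi D-D$ is
$$V=\Phi_{t+1}-A\Phi_t-\Phi_tA+A\Phi_{t-1}A\in\mathcal V.$$
By induction, the last three terms are supported in $S_1S_t\cup S_tS_1$. Outside this pattern, $V=\Phi_{t+1}\ge0$. Thus $\operatorname{supp}\Phi_{t+1}\subseteq S_{t+1}$.

(b), (c) Let $S'_t=S_t$ for $t\le1$. For $t\ge2$, put
$$T_t=\bigcup_{0<k<t}S'_kS'_{t-k},\qquad S'_t=\operatorname{cl}T_t.$$
These patterns satisfy (b), and $S_t\subseteq S'_t$ by monotonicity. Summing matrices from the definition of $\operatorname{cl}$ gives $Q_t\in\mathcal V$ that is nonnegative outside $T_t$ and positive on $S'_t\setminus T_t$. Write $Q_t^\pm\ge0$ for its positive and negative parts. With weights $\epsilon_t>0$ to be chosen, set
$$P=zA_0+\sum_{t=2}^H\epsilon_tQ_t^+z^t,\qquad\Theta=\Big(I-zA_0-\sum_{t=2}^H\epsilon_tQ_tz^t\Big)^{-1}.$$

By induction on $t\le H$, the coefficient of $z^t$ in $\sum_{k\ge0}P^k$ is positive on $S'_t$, and that in $\sum_{k\ge2}(P/3)^k$ is positive on $T_t$. The latter coefficient depends only on $\epsilon_2,\dots,\epsilon_{t-1}$. Choose the $\epsilon_t$ successively, so small that this coefficient dominates $\epsilon_tQ_t^-$ and that $\Theta$ is stable. Then $\Theta^{-1}=\phi(P)-R$, where $R\ge0$, $R_0=0$ and
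$$\phi(s)=1-s+\sum_{k\ge2}(s/3)^k=\frac{(1-2s/3)^2}{1-s/3}.$$

Both $1/\phi(s)$ and $(1-2s/3)/\phi(s)$ have nonnegative Taylor coefficients. The expansion $\Theta=\sum_k\phi(P)^{-1}(R\phi(P)^{-1})^k$ therefore gives
$$\Theta\ge I,\qquad P\Theta\le\tfrac32\Theta,\qquad\Theta P\le\tfrac32\Theta.$$
A nonnegative polynomial $M$ of degree at most $H$ with $\operatorname{supp}M_t\subseteq S'_t$ is bounded by a multiple of $\sum_{k\le H}P^k$. This proves the two bounds in (c). Since $M\le M\Theta$, it also shows that $S'_t\subseteq\operatorname{supp}\Theta_t$ for $t\le H$.

Finally, $\Theta$ satisfies (3) for the plant $(A_0,B,C)$, which gives (5). That plant has the same patterns (4), so $\Theta$ is admissible by (a). Since $H$ is arbitrary and a small multiple of $A$ can always serve as $A_0$, we conclude that $S'_t=S_t$ for all $t$. ∎

For $j\in\mathcal U$, we have $(j,j)\in S_t$ at all large multiples $t$ of $p_j$, by (1). By (b), an entry that appears in row or column $j$ at some time therefore appears at all large times in the same residue class. We fix $h\ge1$ such that, for $t\ge h$ and $j\in\mathcal U$, row and column $j$ of $S_t$ depend only on $t$ modulo $p_j$.

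### A. Closing the loop

**Definition 3** *(Control and error responses).* Let $X$ and $E$ be stable, nonnegative, admissible series with $X_0=E_0=I$. We call $X$ a *control response* if $DX\equiv_BI$, and $E$ an *error response* if $ED\equiv_CI$.

The columns of $X$ are nonnegative plant trajectories that converge to zero. The condition on $E$ reads $E_{t+1}=E_tA-L_tC$ for some matrices $L_t$. It says that $\sum_{k<t}L_ky(t-1-k)$ is a converging lower estimate of the unforced state, with error $E_tx(0)$. The two notions are linked only through the patterns.

**Theorem 1.** *The following are equivalent:*

*(i) The plant has a positive stabilizer.*

*(ii) There exist a control response and an error response.*

*Proof.* (i) ⟹ (ii): By Lemmas 1 and 2(a), we can take $X=E=\Phi$.

(ii) ⟹ (i): If $\mathcal U$ is empty, take $u=0$. Otherwise we proceed in four steps.

*Step 1: Splitting off the unstable classes.* Choose $0<\sigma<\theta<1$ such that $\|X_t\|+\|E_t\|=o(\sigma^t)$ and $(1-\theta)\rho(A)<1$. Let
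$$A_1=\theta\sum_{J\text{ unstable}}A_J,\qquad A_0=A-A_1,\qquad F=zA_1.$$
Then $A_0$ is Schur and has the support of $A$. Let $\Pi$ be the coordinate projection onto $\mathcal U$, so that $F=\Pi F\Pi$. By (1), some common multiple $q$ of the periods satisfies $F^q\ge\sigma^qz^q\Pi$. Take $\Theta$ from Lemma 2(c) with $H=h+q$.

If $t=t'+kq$ with $h\le t'<h+q$ and $k\ge0$, then $X_t\Pi\le\|X_t\|\mathbf 1_{S_{t'}}\Pi$. Lemma 2(c) gives a constant $c$, independent of $t$, such that

$$\Theta z^tX_t\Pi\le c\,\sigma^{-t}\|X_t\|\,\Theta F^{kq}.\tag{6}$$

The mirrored bound holds for $\Pi E_tz^t\Theta$.

*Step 2: Restarting the responses.* For $\tau=h+kq$, define
$$\hat X=\Big(\sum_{t<\tau}X_tz^t+\Theta X_\tau z^\tau\Big)\Pi,\qquad\Lambda=F\Theta X_\tau z^\tau\Pi,$$
$$\hat E=\Pi\Big(\sum_{t<\tau}E_tz^t+z^\tau E_\tau\Theta\Big),\qquad\Lambda'=\Pi z^\tau E_\tau\Theta F.$$
Since $D\sum_{t<\tau}X_tz^t\equiv_BI-X_\tau z^\tau$, relation (5) gives $D\hat X\equiv_B\Pi-\Lambda$. Likewise, $\hat ED\equiv_C\Pi-\Lambda'$.

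By (6) and $\Theta\ge I$, we can fix $k\ge1$ so large that $\|\Lambda\|,\|\Lambda'\|<1$ and, with $m=kq+1\ge2$,

$$\Lambda\le\tfrac12(F\Theta)^m,\qquad\Lambda'\le\tfrac12(\Theta F)^m.\tag{7}$$

For this $k$ we have $\hat X\le\Theta\sum_{t\le\tau}z^tX_t\Pi$, and similarly for $\hat E$. Lemma 2(c) and (6) then give a constant $\gamma$ with $\hat X,\hat E\le\gamma\Theta$. The series
$$\bar X=\hat X(I-\Lambda)^{-1},\qquad\bar E=(I-\Lambda')^{-1}\hat E$$
are rational, stable and nonnegative, with constant term $\Pi$. They satisfy $D\bar X\equiv_B\Pi$ and $\bar ED\equiv_C\Pi$.

*Step 3: Interconnection.* For $N\ge1$, put
$$Z=\sum_{i=0}^{N-1}\Big(1-\frac iN\Big)\Theta(F\Theta)^i,\qquad\Gamma=\frac{(F\Theta)^NF-F}{N},$$
$$Y=\frac1N\sum_{i=1}^N(F\Theta)^i,\qquad Y'=\frac1N\sum_{i=1}^N(\Theta F)^i,$$
and define

$$\Phi=Z+\bar XY+Y'\bar E+\bar X\Gamma\bar E.\tag{8}$$

This series is rational and stable. By (5), the sums telescope to $DZ\equiv_BI-Y$ and $DY'\equiv_B-\Gamma$. Hence
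$$D\Phi\equiv_B(I-Y)+Y-\Gamma\bar E+\Gamma\bar E=I.$$
In the same way, $ZD\equiv_CI-Y'$ and $YD\equiv_C-\Gamma$ give $\Phi D\equiv_CI$. Also $\Phi_0=I$ and
$$\Phi_1=A_0+\big(1-\tfrac1N\big)A_1+\tfrac1NA_1+\tfrac1NA_1-\tfrac1NA_1=A.$$
By Lemma 1, $\Phi$ is the response of a Schur closed loop.

*Step 4: Positivity.* The only negative term in (8) is $-\bar XF\bar E/N$. It suffices to prove

$$\bar XF\bar E\le NZ+\bar X(F\Theta)^NF\bar E.\tag{9}$$

Expand $\bar XF\bar E=\sum_{l\ge0}\hat XG_l\hat E$, where, by (7),
$$G_l=\sum_{a+b=l}\Lambda^aF\Lambda'^{\,b}\le(l+1)2^{-l}(F\Theta)^{lm}F.$$
Take $N=rm$, with $r$ so large that $(r+1)2^{-r}\le1$ and $\gamma^2(l+1)2^{-l}\le r-l$ for all $l<r$. This is possible because $(l+1)2^{-l}\to0$.

For $l<r$, we get $\hat XG_l\hat E\le(r-l)\Theta(F\Theta)^{lm+1}$. The series $\Theta(F\Theta)^{lm+1}$ occurs in $NZ$ with weight $(r-l)m-1\ge r-l$. These terms therefore sum to at most $NZ$.

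For the remaining terms, note that $\sum_{l\ge r}G_l\le(I-\Lambda)^{-1}G_r(I-\Lambda')^{-1}$. They sum to at most $\bar XG_r\bar E\le\bar X(F\Theta)^NF\bar E$. This proves (9). ∎

## IV. Relaxed conditions

We first examine what remains of Proposition 1 under the sole assumption that

$$A+BK\text{ and }A-LC\text{ are nonnegative and Schur.}\tag{10}$$

**Corollary 1.** *If (10) holds and $S_t$ contains all index pairs for all large $t$, then a positive stabilizer exists. In particular, (10) suffices when $A$ is primitive.*

*Proof.* Let $S_t$ be full for $t\ge\tau$. In Theorem 1, take $X_t=E_t=A^t$ for $t\le\tau$, followed by $X_{\tau+k}=(A+BK)^kA^\tau$ and $E_{\tau+k}=A^\tau(A-LC)^k$. Admissibility and the last claim both follow from $\operatorname{supp}A^t\subseteq S_t$. ∎

**Example 1.** For $0\le a<1$, let
$$A=\begin{bmatrix}2&0\\0&a\end{bmatrix},\qquad B=C^\top=\begin{bmatrix}1\\-1\end{bmatrix},\qquad L=-K^\top=\begin{bmatrix}2\\0\end{bmatrix}.$$
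Then (10) holds, but only the zero observer gain satisfies $LC\ge0$.

If $a>0$, then $S_t$ is full for $t\ge2$, since $-BC$ is positive off the diagonal. Corollary 1 gives a positive stabilizer.

If $a=0$, every nonzero multiple of $BC$ has a negative entry outside $(1,1)$. Thus $S_t=\{(1,1)\}$ for $t\ge1$, which forces $X_te_1=2^te_1$. No positive stabilizer of any order exists, and by Remark 1 an upper estimate does not help.

**Remark 2.** The obstruction concerns exact positivity under linear time-invariant feedback. Under (10), Step 3 above also works with $\Theta=I$, $F=zA$, $\bar X=(D-zBK)^{-1}$ and $\bar E=(D+zLC)^{-1}$. It gives stabilizing controllers that violate positivity by only $O(\|x(0)\|/N)$.

Exact positivity can be recovered nonlinearly by taking the better of two lower bounds, as in observer bundles [14]. Let $\xi(0)=0$, $u=K\xi$ and
$$\xi^+=A\xi+Bu+\max\{0,L(y-C\xi)\}.$$
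The error $e=x-\xi$ obeys $e^+=\min\{Ae,(A-LC)e\}$. Under (10), both $e$ and $\xi$ stay nonnegative and converge to zero.

### A. A spectral test

We now reduce condition (ii) of Theorem 1 to finite-dimensional conditions. Transposing the plant to $(A^\top,C^\top,B^\top)$ transposes the patterns and exchanges control and error responses. It is thus enough to treat control responses.

For $j\in\mathcal U$ and $p=p_j$, let
$$\mathcal F_{j,k}=\operatorname{span}\{e_i:(i,j)\in S_t\text{ for some }t\equiv k\pmod p\}.$$
For $t\ge h$, column $j$ of $S_t$ consists of exactly the coordinates of $\mathcal F_{j,t}$. A *segment at $j$* is a tuple $(x_0,\dots,x_p)$ with $x_k\in\mathcal F_{j,k}$ and $x_{k+1}-Ax_k\in\operatorname{im}B$. It is *positive* if each $x_k$ is strictly positive in every coordinate of $\mathcal F_{j,k}$.

**Theorem 2.** *A control response exists if and only if the following hold for every $j\in\mathcal U$:*

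*(a) For each complex $\omega$ with $|\omega|\le1$, the map $(x_0,\dots,x_p)\mapsto x_0-\omega x_p$ from segments at $j$ to $\mathcal F_{j,0}$ is surjective after complexification.*

*(b) For each $\omega\in(0,1]$, some positive segment at $j$ satisfies $x_0-\omega x_p=e_j$.*

*Proof.* In this proof, $\Theta$ and $F\ge0$ come from Lemma 2(c), with $A_0$ a small positive multiple of $A$.

*Necessity.* If $X$ is a control response, then so is $\Theta+XF\Theta$, by (5). We may thus assume that $\operatorname{supp}X_t=S_t$ for $t\le h+2n$. For $e_i\in\mathcal F_{j,0}$, the vectors
$$x_k=\sum_{l\ge0}\omega^lX_{k+lp}e_i,\qquad 0\le k\le p,$$
form a segment by Lemma 2(b), and $x_0-\omega x_p=e_i$. This gives (a), and the choice $i=j$ gives (b).

*Sufficiency.* A vector series is *$j$-admissible* if it is column $j$ of an admissible series. Call an index $j$ *good* if, for every $\epsilon>0$, there are stable, nonnegative, $j$-admissible $x$ and $r$ with
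$$x_0=e_j,\qquad r_0=0,\qquad\|r\|<\epsilon,\qquad Dx\equiv_Be_j-r.$$
If all indices are good, collect these columns in matrices $\tilde X$ and $R$ with $\|R\|<1$. Then $\tilde X(I-R)^{-1}$ is a control response.

We prove goodness by induction over the classes. Let $j\in J$, and assume that all indices in classes strictly downstream of $J$ are good. It then suffices to achieve

$$Dx\equiv_Be_j-r-g,\tag{11}$$

where $g\ge0$ is stable, $j$-admissible and supported on those indices, with $g_0=0$. Indeed, let $x^i,r^i$ be the series for the good index $i$, and let $g^i$ be the $i$th entry of $g$. Adding $\sum_ix^ig^i$ to $x$ replaces $g$ by $\sum_ir^ig^i$, which can be made arbitrarily small.

If $J$ is stable, then $x=(I-zA_J)^{-1}e_j$ satisfies (11) with $r=0$ and $g=z(A-A_J)x$. Suppose now that $\rho=\rho(A_J)\ge1$, and let $p$ be the period of $J$.

*Step 1: Signed trajectories with positive transforms.* Fix $i\in J$. Since $A\mathcal F_{i,k}\subseteq\mathcal F_{i,k+1}$, segments at $i$ are freely parametrized by $x_0\in\mathcal F_{i,0}$ and by their inputs
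$$b\in\prod_{k=1}^p(\operatorname{im}B\cap\mathcal F_{i,k}).$$
Write $x_p=A^px_0+Gb$. Condition (a) is the Hautus test for this system, so some $\hat K$ makes $A^p+G\hat K$ Schur on $\mathcal F_{i,0}$. With $b=\hat Kx_0+v$, the equation $x_0-\omega x_p=e_i$ becomes
$$x_0=\big(I-\omega(A^p+G\hat K)\big)^{-1}(e_i+\omega Gv).$$

For each $\omega\in[\rho^{-p},1]$, the vectors $v$ giving a positive segment form a convex set, which is nonempty by (b). Positivity is an open condition in $(\omega,v)$. A partition of unity therefore gives a continuous choice $v(\omega)$, and Weierstrass approximation gives a polynomial one.

The resulting segment is rational in $\omega$, without poles in the closed unit disc. Its Taylor coefficients are segments. The first starts at $e_i$, and each later one starts where the previous one ends. Concatenate them to form column $i$ of a series $W$, and let the columns outside $J$ be zero. Then $W$ is stable, and for $i\in J$ we have $DWe_i\equiv_Be_i$ and $W_te_i\in\mathcal F_{i,t}$. By continuity, there is $\beta>1$ such that $\sum_t\beta^t\|W_t\|<\infty$ and

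$$\sum_{l\ge0}\lambda^{k+lp}W_{k+lp}e_i\ \text{ is positive in all coordinates of }\mathcal F_{i,k}\tag{12}$$

for $i\in J$, $0\le k<p$ and $\lambda\in[\rho^{-1},\beta]$.

*Step 2: A slowly varying multiplier.* For $N\ge1$, put
$$\lambda_t=\rho^{-1}+(\beta-\rho^{-1})\min\{t/N,1\}.$$
Define weights with $\sum_t\delta_t=1$ by $\delta_t=0$ for $t<h$ and $\delta_{t-1}/\delta_t=\rho\lambda_t$ for $t>h$. Each of these ratios is at least one and tends to one as $N\to\infty$, so $\max_t\delta_t\to0$. Set
$$f_t=\delta_tA_J^te_j,\qquad a_t=\Big(\sum_{k>t}\delta_k\Big)A_J^te_j,\qquad\tilde x=a+Wf.$$
The series $f$ and $a$ decay as $\beta^{-t}$ and satisfy $(I-zA_J)a=e_j-f$. Hence $\tilde x_0=e_j$ and
$$D\tilde x\equiv_Be_j-z(A-A_J)a.$$
The coefficient $(Wf)_t$ vanishes for $t<h$ and lies in $\mathcal F_{j,t}$ by Lemma 2(b). Thus $\tilde x$ is $j$-admissible.

We claim that there is $t_0$ such that $(Wf)_t\ge0$ whenever $t,N\ge t_0$. For $t\ge h$,
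$$\frac{(Wf)_t}{\delta_t\rho^t}=\sum_{k=0}^{t-h}\lambda_t\lambda_{t-1}\cdots\lambda_{t-k+1}\,W_k(A_J/\rho)^{t-k}e_j.$$
If the claim fails, choose counterexamples with $t,N\to\infty$, a fixed residue $\kappa$ of $t$ modulo $p$, and $\lambda_t\to\lambda$. By (1) and dominated convergence, the right-hand side tends to $\sum_k\lambda^kW_k\pi_{\kappa-k}$.

Group this sum by residues of $k$ and by columns of $W$. By (12), every group is nonnegative, and the group with residue $\kappa$ and column $j$ is positive in all coordinates of $\mathcal F_{j,\kappa}$. As the counterexamples lie in that subspace, this is a contradiction.

*Step 3: Covering the transient.* For $N\ge t_0$, the negative part of $\tilde x$ is confined to times before $t_0$, and it tends to zero as $N\to\infty$. Choose $\Theta$ with $H\ge t_0$, and then $\eta\in(0,1)$ with $\eta\|F\Theta\|<\epsilon$. For large $N$, the series
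$$x=(1-\eta)\tilde x+\eta\Theta e_j$$
is nonnegative. By (5), it satisfies (11) with $r=\eta F\Theta e_j$ and $g=(1-\eta)z(A-A_J)a$. ∎

## V. Computational complexity

The subspaces in Theorem 2 have short descriptions, but the recursion (4) may need exponentially many steps to reveal them. The next theorem shows that this reflects the difficulty of the problem itself.

**Theorem 3.** *Given rational $A\ge0$, $B$ and $C$, deciding whether a positive stabilizer exists is PSPACE-complete. Hardness holds for single-output plants with entries in $\{-1,0,1,2\}$, given together with gains that make $A+BK$ and $A-LC$ nonnegative and nilpotent. This class contains plants of arbitrarily large order $n$ that have positive stabilizers, all of order $2^{\Omega(n)}$.*

*Proof.* *Membership.* The classes, their periods and their stability are computable in polynomial time. For $t\ge1$, the pair $(S_t,\,t\bmod p_j)$ evolves autonomously in a set of size at most $n2^{n^2}$. Running (4) for that many steps yields all $\mathcal F_{j,k}$. Only the current pattern, a counter and the accumulated coordinates need to be stored.

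Failure of condition (a) in Theorem 2 is witnessed by $\omega$ and a nonzero functional annihilating the range. By Motzkin's transposition theorem, failure of (b) is witnessed by $\omega$ and a vector of multipliers. Both are existential sentences of polynomial size over the reals, and such sentences are decidable in polynomial space [15]. By Theorem 1, testing the plant and its transpose decides the problem.

*The source problem.* Consider finitely many variables and rules. Each rule $r$ has a nonempty set $P_r$ of premises and one conclusion $k$, written $r\to k$. Given a set $\Omega_1$ of variables, let $\Omega_{t+1}$ consist of the conclusions of the rules with $P_r\subseteq\Omega_t$. Let $\tau\le\infty$ be the first time at which a distinguished variable $*$ belongs to $\Omega_t$.

Deciding whether $\tau<\infty$ is PSPACE-hard, by the standard encoding of a deterministic Turing machine confined to $\ell$ tape cells [16]. Use one variable for each cell and each possible content, where the content includes the machine state if the head is present. The rules derive the next content of a cell from the present contents of that cell and its neighbors. Further rules derive $*$ from any accepting content. A fixed machine that counts to $2^\ell$ before accepting gives $O(\ell)$ variables and rules, each rule having at most three premises, and $2^\ell\le\tau<\infty$.

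*The plant.* Let $\chi$ be the indicator of $\Omega_1$. With one input $u_r$ per rule and a further input $u_0$, define

$$\begin{aligned}s^+&=2s+u_0,\qquad d^+=0,\qquad y=s-d,\\ v_k^+&=s+\chi_kd+\textstyle\sum_{r\to k}u_r&&\text{for each variable }k,\\ c_{rk}^+&=v_k-u_r&&\text{for each rule }r\text{ and }k\in P_r,\\ c_0^+&=v_*-u_0.\end{aligned}\tag{13}$$

Here $A\ge0$. Let $K$ be the feedback $u_0=-2s$, with all other inputs zero, and let $L=2e_s$. Both $A+BK$ and $A-LC$ are nonnegative and nilpotent. We show that (13) has a positive stabilizer exactly when $\tau<\infty$, and that every such stabilizer has order $\nu\ge\tau$. This proves all remaining claims.

*A stabilizer implies $\tau\le\nu$.* The impulse response of the controller from $y$ to $u_0$ is nonzero, since otherwise $s(t)=2^ts(0)$. Let $t_0$ be its first nonzero time. The Cayley–Hamilton theorem gives $t_0\le\nu$.

Start the plant at $e_d$. Up to time $t_0$, we have $s=0$ and $y=(-1,0,0,\dots)$, so $u_0(t_0)\ne0$. Nonnegativity of $s$ and $c_0$ at the next step gives
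$$v_*(t_0)\ge u_0(t_0)>0.$$
Put $\Omega_0=\emptyset$. For $t\le t_0$, we can have $v_k(t)>0$ only if $k\in\Omega_t$. This follows by induction, since nonnegativity of the states $c_{rk}$ forces $u_r(t)\le0$ for every rule with a premise outside $\Omega_t$. Hence $*\in\Omega_{t_0}$ and $\tau\le t_0\le\nu$.

*If $\tau<\infty$, a stabilizer exists.* We claim that $(v_k,d)\in S_t$ whenever $k\in\Omega_t$. This holds for $t=1$. Suppose that it holds at $t$, and let $r\to k'$ satisfy $P_r\subseteq\Omega_t$. With $b_r$ the corresponding column of $B$, consider
$$-b_rC=\Big(e_{v_{k'}}-\sum_{k\in P_r}e_{c_{rk}}\Big)(e_d-e_s)^\top\in\mathcal V.$$
Its negative entries are at $(v_{k'},s)$ and at $(c_{rk},d)$ for $k\in P_r$. All of these lie in $S_1S_t$. Hence $(v_{k'},d)\in S_{t+1}$, proving the claim. The same argument for the input $u_0$ gives $(s,d)\in S_{\tau+1}$.

Put $T=\tau+2\ge3$. Take $X_t=E_t=A^t$ for $t\le T$, and
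$$X_{T+k}=(A+BK)^kA^T,\qquad E_{T+k}=A^T(A-LC)^k,$$
where $A^T$ denotes the $T$th power. This power vanishes outside column $s$. For $t\ge2$, the vector $A^te_s$ is positive in every coordinate except $d$. Since row $d$ of $A+BK$ is zero, $X$ is admissible.

Further, $E_{T+1}=2A^Te_se_d^\top$ is supported in $S_2S_{\tau+1}\subseteq S_{T+1}$, and $E_{T+2}=0$. Thus $X$ and $E$ are control and error responses, and Theorem 1 applies. ∎

**Remark 3.** The proof of $\tau\le\nu$ also permits direct feedthrough from $y$ to $u$. Moreover, $Bu\ge0$ implies $u=0$ in (13), so Remark 1 applies. Hardness and the order bound therefore persist for proper controllers that know an upper bound on the initial state.

**Example 2.** Apply (13) to the counting machine. Under every positive stabilizer, the trajectory from $e_s$ reaches $s(\tau)=2^\tau$, which is doubly exponential in the plant order. In contrast, let $u_0=-2\max\{y,0\}$, with all other inputs zero. Then $s^+=2\min\{s,d\}$, and every nonnegative initial state reaches the origin in four steps without leaving the orthant.

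## VI. Conclusion

For discrete-time plants with $A\ge0$, we have characterized positive stabilization by strictly proper linear time-invariant controllers of arbitrary order started at rest. Control and estimation separate inside the patterns (4). For primitive plants, this removes the sign condition $LC\ge0$ of [1], provided that the order and the signs of the controller state are left free. In general, the existence problem is PSPACE-complete and exponential order may be necessary.

Two questions remain open here. We have given no upper bound on the order in terms of the plant data. We have also not characterized what a prior upper bound makes possible when $\operatorname{im}B$ contains nonzero nonnegative vectors, which is the setting in which [1] enforces positivity of nonpositive plants.
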